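\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\te}{\tilde\eta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Single Recursion for the Convergence of\\ Sequential Split Learning on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

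\begin{document}
\maketitle

\begin{abstract}
In Sequential Split Learning (SSL), clients take turns in random order to run SGD on one shared model. Li and Lyu proved convergence bounds for SSL on heterogeneous data, using one analysis for strongly and general convex objectives and a second for non-convex objectives. We obtain all three bounds from one short estimate on the squared distance to a target point. The target is the minimizer in the convex cases, and a gradient step from the current model in the non-convex case. The proof is self-contained and covers every learning rate allowed in the original theorem. No constant increases, and one error term disappears.
\end{abstract}

\section{Introduction}

Split Learning \citep{gupta2018} lets devices with little computing power train a large model by leaving most of its layers on a server. With $M$ clients, the training problem is
\[
\min_{\x\in\R^d}\Big\{F(\x)\coloneqq\frac1M\sum_{m=1}^M F_m(\x)\Big\},
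\qquad F_m(\x)\coloneqq\E_{\xi\sim\mathcal D_m}[f_m(\x;\xi)].
\]
Client $m$ holds the data $\mathcal D_m$ and the loss $f_m$. The data are heterogeneous, so the local objectives $F_m$ may differ. In Sequential Split Learning (\texttt{SSL}) the clients work with the server one after another. The iterates do not depend on where the model is cut, and are the same as those of sequential federated learning.

\paragraph{Motivation.}
\citet[Theorem~1]{li2023a} bounded the error of \texttt{SSL} for strongly convex, general convex and non-convex objectives. Their heterogeneity term is smaller by a factor of order $M$ than its counterpart for Federated Averaging. The three bounds look alike, but the proof runs through ten lemmas and carries out its two main steps, the per-round recursion and the bound on the client drift, twice.

\paragraph{Our focus: one argument for all cases.}
The convex analysis uses only a few properties of the minimizer. We observe that, without any convexity, the point $\x-\nabla F(\x)/L$ has the same properties during a round that starts at $\x$. Here $L$ is the smoothness constant. Moving closer to that point forces $F$ to decrease, so a second analysis is unnecessary.

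\paragraph{Update rule of \texttt{SSL}.}
Round $r$ draws a fresh uniform permutation $\pi$ of the clients, and each client in turn takes $K$ SGD steps with learning rate $\eta>0$. We number the $N\coloneqq MK$ steps of a round consecutively, so that step $t$ belongs to client $i_t\coloneqq\pi_{\lfloor t/K\rfloor+1}$:
\begin{equation}\label{eq:update}
\x_0=\x^r,\qquad
\x_{t+1}=\x_t-\eta\nabla f_{i_t}(\x_t;\xi_t)\quad(0\le t<N),\qquad
\x^{r+1}=\x_N.
\end{equation}
Each $\xi_t$ is a fresh sample from $\mathcal D_{i_t}$. The effective learning rate is $\te\coloneqq N\eta$.

\section{Contributions}

\paragraph{Brief literature review.}
The closest work is \citet{li2023a} and its revision \citep{li2023b}. The revision has larger constants and a wider range of learning rates in the non-convex case, which it still treats separately. The journal version \citep{li2025} adds lower bounds and refers to the revision for the proofs of the upper bounds.

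With $K=1$ and exact gradients, \texttt{SSL} is Random Reshuffling (RR). \citet{mishchenko2020} analyze RR as an approximate implicit gradient step for convex objectives, and by a different argument for non-convex ones. From them and from \citet{nguyen2021} we take the device of freezing the gradients at the start of a round. \citet{liu2024} use a per-epoch inequality with a variable reference point for convex RR. More recently, \citet{liu2026} allows much larger learning rates for convex RR, and \citet{jli2026} sharpens the strongly convex rates under Hessian regularity. These RR results do not include multiple noisy local steps.

Tracking the distance to a moving target in a non-convex problem is an idea of \citet{davis2019}, who use a proximal point to analyze methods with independent samples. Our target is an explicit substitute for theirs.

\paragraph{Challenges.}
The active client $i_t$ and the iterate $\x_t$ both depend on the clients already visited, so single steps are biased and we must consider a whole round. The existing proofs then divide. For convex objectives they expand $\norm{\x^{r+1}-\x^\ast}^2$ and bound the drift through the gradients at $\x^\ast$. For non-convex objectives they expand $F(\x^{r+1})$ and bound the drift through the gradients at $\x^r$. A common proof has to reconcile these two measures of progress without losing in the constants.

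\paragraph{Contributions.}
\begin{itemize}[leftmargin=1em]
\item We show that one distance recursion (Lemma~\ref{lem:round}) holds in all three cases, once the target is chosen as in Lemma~\ref{lem:target}. Each bound follows by summing it.
\item We prove this recursion from a single pathwise inequality, \eqref{eq:path}, which controls both the client drift and the length of the whole round.
\item The resulting Theorem~\ref{thm:main} implies the theorem of \citet{li2023a} term by term, and also that of \citet{li2023b} (Section~\ref{sec:compare}).
\end{itemize}

\section{Convergence theory}

In the \textbf{general convex} case every $F_m$ is convex. In the \textbf{strongly convex} case, $F$ is in addition $\mu$-strongly convex. In the \textbf{non-convex} case no convexity is assumed.

\subsection{Assumptions}

Throughout, $F\ge F^\ast>-\infty$. In the two convex cases, $F^\ast$ is attained at a point $\x^\ast$. The following assumptions are those of \citet{li2023a}.

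\begin{assumption}[Smoothness]\label{asm:smooth}
Every gradient $\nabla F_m$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Stochasticity]\label{asm:noise}
For all $m$ and $\x$, a sample $\xi\sim\mathcal D_m$ satisfies
\[
\E\nabla f_m(\x;\xi)=\nabla F_m(\x),\qquad \E\norm{\nabla f_m(\x;\xi)-\nabla F_m(\x)}^2\le\sigma^2.
\]
\end{assumption}

\begin{assumption}[Heterogeneity]\label{asm:het}
In the convex cases we only set $\zeta_\ast^2\coloneqq\frac1M\sum_m\norm{\nabla F_m(\x^\ast)}^2$. In the non-convex case, for some $B,\zeta\ge0$ and all $\x$,
\[
\frac1M\sum_{m=1}^M\norm{\nabla F_m(\x)-\nabla F(\x)}^2\le B^2\norm{\nabla F(\x)}^2+\zeta^2.
\]
\end{assumption}

\subsection{Convergence analysis of \texttt{SSL}}

Write $D\coloneqq\norm{\x^0-\x^\ast}$ and $A\coloneqq F(\x^0)-F^\ast$. Given weights $w_r$, let $W_R\coloneqq\sum_{r=0}^Rw_r$ and $\bar\x^R\coloneqq\frac1{W_R}\sum_{r=0}^Rw_r\x^r$.

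\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:smooth}--\ref{asm:het} hold and let $R\ge1$. The iterates \eqref{eq:update} obey the following bounds.
\begin{itemize}[leftmargin=1em]
\item \textbf{Strongly convex}: For every $\te$ with $\frac1{\mu R}\le\te\le\frac1{6L}$, and $w_r=(1-\frac{\mu\te}2)^{-(r+1)}$,
\[
\E F(\bar\x^R)-F^\ast\le3\mu D^2\exp\Big(-\frac{\mu\te R}2\Big)+\frac{27\te\sigma^2}{8MK}+\frac{9L\te^2\zeta_\ast^2}{2M}.
\]
\item \textbf{General convex}: For every $\te\le\frac1{6L}$, and $w_r=1$,
\[
\E F(\bar\x^R)-F^\ast\le\frac{D^2}{\te R}+\frac{3\te\sigma^2}{2MK}+\frac{2L\te^2\zeta_\ast^2}{M}.
\]
\item \textbf{Non-convex}: For every $\te\le\frac1{6L\max\{1,B/\sqrt M\}}$,
\[
\min_{0\le r\le R}\E\norm{\nabla F(\x^r)}^2\le\frac1{R+1}\sum_{r=0}^R\E\norm{\nabla F(\x^r)}^2
\le\frac{3A}{\te R}+\frac{9L\te\sigma^2}{4MK}+\frac{3L^2\te^2\zeta^2}{2M}.
\]
\end{itemize}
\end{theorem}

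The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}. Balancing the first term of each bound against the other two gives the usual rates.

\begin{corollary}\label{cor:rates}
Suppose that $\x^0$ is not a minimizer. For a suitable $\te$, the bounds of Theorem~\ref{thm:main} have the following orders, where $\tilde\cO$ hides logarithmic factors.
\begin{itemize}[leftmargin=1em]
\item \textbf{Strongly convex} ($R\ge6L/\mu$): $\displaystyle\tilde\cO\Big(\frac{\sigma^2}{\mu MKR}+\frac{L\zeta_\ast^2}{\mu^2MR^2}+\mu D^2\exp\Big(-\frac{\mu R}{12L}\Big)\Big)$.
\item \textbf{General convex}: $\displaystyle\cO\Big(\frac{\sigma D}{\sqrt{MKR}}+\frac{(L\zeta_\ast^2D^4)^{1/3}}{M^{1/3}R^{2/3}}+\frac{LD^2}R\Big)$.
\item \textbf{Non-convex}: $\displaystyle\cO\Big(\frac{(L\sigma^2A)^{1/2}}{\sqrt{MKR}}+\frac{(L^2\zeta^2A^2)^{1/3}}{M^{1/3}R^{2/3}}+\frac{LA(1+B/\sqrt M)}R\Big)$.
\end{itemize}
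\end{corollary}

\subsection{One recursion vs the existing analysis}\label{sec:compare}

\paragraph{The guarantee is recovered in full.}
In the convex cases, the earlier bounds and ours have the form
\[
c_0T+c_1\frac{\te\sigma^2}{MK}+c_2\frac{L\te^2\sigma^2}{MK}+c_3\frac{L\te^2\zeta_\ast^2}M,
\qquad T=\mu D^2e^{-\mu\te R/2}\quad\text{or}\quad T=\frac{D^2}{\te R}.
\]
In the non-convex case $T=A/(\te R)$, $\zeta$ replaces $\zeta_\ast$, and the last three terms carry one more factor $L$. Table~\ref{tab:constants} lists the coefficients.

Our learning-rate ranges in the convex cases are those of \citet{li2023a}. Our non-convex range contains their range $\te\le\frac1{6L(1+B^2)}$, and also the range $\te\le\frac1{6L(1+B^2/M)}$ of \citet{li2023b}. Unlike those papers, we do not need each $F_m$ to be strongly convex. For RR, this relaxation appears in \citet[Theorem~2]{mishchenko2020}.

\begin{table}[ht]
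\centering
\renewcommand{\arraystretch}{1.3}
\caption{The coefficients $(c_0,c_1,c_2,c_3)$.}\label{tab:constants}
\begin{tabular}{lccc}
\toprule
&Strongly convex&General convex&Non-convex\\
\midrule
\citet{li2023a}&$(3,6,\frac{45}4,\frac{15}2)$&$(2,6,\frac{45}4,\frac{15}2)$&$(3,3,\frac{27}8,\frac94)$\\
\citet{li2023b}&$(\frac92,12,18,18)$&$(3,12,18,18)$&$(10,20,\frac{75}4,\frac{75}4)$\\
Theorem~\ref{thm:main}&$(3,\frac{27}8,0,\frac92)$&$(1,\frac32,0,2)$&$(3,\frac94,0,\frac32)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What the proof no longer needs.}
Lemma~\ref{lem:round} replaces both recursions and both drift bounds of \citet[Lemmas~5, 6, 9 and~10]{li2023a}. Three things make this possible.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The change of target removes the separate non-convex analysis.
\item The length of a round is the case $t=N$ of the inequality used for the drift, so it needs no estimate of its own. Gradient, heterogeneity and noise stay together in one sum $\bS_t$, whose parts are orthogonal. This replaces the three- and four-term splittings.
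\item The parameter $\mu$ plays no role inside a round. It enters only in the final summation, so the perturbed strong convexity lemma reduces to the sum of two elementary inequalities.
\end{enumerate}

\section{Conclusion}

Up to an error caused by noise and heterogeneity, a round of \texttt{SSL} brings the model closer in mean square to a suitable target, whether or not the objectives are convex. This one fact yields the strongly convex, general convex and non-convex guarantees of Li and Lyu, with constants at least as good as theirs.

\begin{thebibliography}{99}

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019}
D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem[Gupta and Raskar(2018)]{gupta2018}
O.~Gupta and R.~Raskar. Distributed learning of deep neural network over multiple agents. \emph{Journal of Network and Computer Applications}, 116:1--8, 2018.

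\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem[Koloskova et~al.(2020)]{koloskova2020}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020.

\bibitem[J.~Li(2026)]{jli2026}
J.~Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, H\"older geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

\bibitem[Li and Lyu(2023a)]{li2023a}
Y.~Li and X.~Lyu. Convergence analysis of sequential split learning on heterogeneous data. arXiv:2302.01633, 2023a.

\bibitem[Li and Lyu(2023b)]{li2023b}
Y.~Li and X.~Lyu. Convergence analysis of sequential federated learning on heterogeneous data. In \emph{NeurIPS}, 2023b. Revised as arXiv:2311.03154.

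\bibitem[Li and Lyu(2025)]{li2025}
Y.~Li and X.~Lyu. Sharp bounds for sequential federated learning on heterogeneous data. \emph{Journal of Machine Learning Research}, 26:1--55, 2025.

\bibitem[Liu(2026)]{liu2026}
Z.~Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

\bibitem[Liu and Zhou(2024)]{liu2024}
Z.~Liu and Z.~Zhou. On the last-iterate convergence of shuffling gradient methods. In \emph{ICML}, 2024.

\bibitem[Mishchenko et~al.(2020)]{mishchenko2020}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.

\bibitem[Nguyen et~al.(2021)]{nguyen2021}
L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen, and M.~van Dijk. A unified convergence analysis for shuffling-type gradient methods. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Stich(2019)]{stich2019}
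S.~U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

\end{thebibliography}

\appendix

\section{Notations and technical lemmas}\label{app:lemmas}

\subsection{Notations}

Lemmas~\ref{lem:target}--\ref{lem:round} concern one round $r$, under the hypotheses of the relevant case of Theorem~\ref{thm:main}. In particular $L\te\le\frac16$. In these lemmas, expectations are conditional on all earlier rounds. Put
\[
\x\coloneqq\x^r,\qquad\g\coloneqq\nabla F(\x),\qquad\bv_m\coloneqq\nabla F_m(\x)-\g,\qquad V\coloneqq\frac1M\sum_m\norm{\bv_m}^2.
\]
Then $\sum_m\bv_m=0$, and $V=0$ if $M=1$. Define the noise and the sums of frozen noisy gradients by
\[
\e_t\coloneqq\nabla f_{i_t}(\x_t;\xi_t)-\nabla F_{i_t}(\x_t),\qquad
\bS_t\coloneqq\sum_{s<t}\big(\nabla F_{i_s}(\x)+\e_s\big).
\]
The \emph{target} $\z$, the local gaps $\Delta_m$, their mean $\Delta\ge0$, and the constant $\hat\zeta^2$ are as follows.
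\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
&\z&\Delta_m&\Delta&\hat\zeta^2\\\hline
\text{convex cases}&\x^\ast&F_m(\x)-F_m(\x^\ast)&F(\x)-F^\ast&2\zeta_\ast^2\\
\text{non-convex case}&\x-\frac1L\g&\frac1L\inp{\nabla F_m(\x)}{\g}-\frac1{2L}\norm{\g}^2&\frac1{2L}\norm{\g}^2&\zeta^2
\end{array}
\]
All four are determined before the round begins.

\subsection{Basic identities and inequalities}

If $\nabla h$ is $L$-Lipschitz, then for all points $\y,\y'$,
\begin{align}
h(\y')&\le h(\y)+\inp{\nabla h(\y)}{\y'-\y}+\tfrac L2\norm{\y'-\y}^2,\label{eq:smooth}\\
\norm{\nabla h(\y)}^2&\le2L\big(h(\y)-\inf h\big).\label{eq:grad}
\end{align}
The first follows by integrating along the segment, and the second by taking $\y'=\y-\nabla h(\y)/L$.

\subsection{Technical lemmas}

\begin{lemma}[The two targets behave alike]\label{lem:target}
In every case, for all $m$ and all $\y\in\R^d$,
\begin{gather}
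\inp{\nabla F_m(\y)}{\x-\z}\ge\Delta_m-\tfrac L2\norm{\y-\x}^2,\label{eq:aim}\\
\norm{\g}^2\le2L\Delta,\qquad\frac{L\te^2V}M\le\frac{\Delta}{18}+\frac{L\te^2\hat\zeta^2}M.\label{eq:size}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Convex cases.} Smoothness and convexity give, respectively,
\begin{align*}
\inp{\nabla F_m(\y)}{\x-\y}&\ge F_m(\x)-F_m(\y)-\tfrac L2\norm{\y-\x}^2,\\
\inp{\nabla F_m(\y)}{\y-\x^\ast}&\ge F_m(\y)-F_m(\x^\ast).
\end{align*}
Their sum is \eqref{eq:aim}. The bound on $\g$ is \eqref{eq:grad} for $F$. Now apply \eqref{eq:grad} to $F_m-\inp{\nabla F_m(\x^\ast)}{\cdot}$, which is minimized at $\x^\ast$, and average over $m$. The linear terms cancel because $\nabla F(\x^\ast)=0$. Hence
\[
V\le\frac1M\sum_m\norm{\nabla F_m(\x)}^2\le\frac2M\sum_m\norm{\nabla F_m(\x)-\nabla F_m(\x^\ast)}^2+2\zeta_\ast^2\le4L\Delta+\hat\zeta^2.
\]
This proves \eqref{eq:size}, since either $V=0$, or $M\ge2$ and $4L^2\te^2/M\le\frac1{18}$.

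\emph{Non-convex case.} Here $\x-\z=\g/L$, so Assumption~\ref{asm:smooth} and $ab\le\frac L2a^2+\frac1{2L}b^2$ give
\[
\inp{\nabla F_m(\y)}{\x-\z}\ge\tfrac1L\inp{\nabla F_m(\x)}{\g}-\norm{\y-\x}\norm{\g}\ge\Delta_m-\tfrac L2\norm{\y-\x}^2.
\]
By definition $\norm{\g}^2=2L\Delta$. Finally, $V\le2LB^2\Delta+\hat\zeta^2$ by Assumption~\ref{asm:het}, and $2L^2\te^2B^2/M\le\frac1{18}$.
\end{proof}

\begin{lemma}[Frozen sums]\label{lem:sums}
For $0\le t\le N$, we have $\E\norm{\bS_t}^2\le t^2\norm{\g}^2+t\sigma^2+2t(N-t)V/M$.
\end{lemma}

\begin{proof}
Let $k_m\in[0,K]$ count the steps $s<t$ taken by the $m$-th client in the order. These counts are deterministic and sum to $t$, and
\[
\bS_t=t\g+\sum_{s<t}\e_s+\sum_mk_m\bv_{\pi_m}.
\]
Each $\e_s$ has mean zero given $\pi$ and the earlier samples. The last sum is a mean-zero function of $\pi$. Thus $t\g$, the individual $\e_s$ and the last sum are pairwise orthogonal in expectation, and the first two terms contribute at most $t^2\norm{\g}^2+t\sigma^2$.

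The last sum vanishes if $M=1$. Otherwise, for $m'\ne m$ we have $\E[\bv_{\pi_{m'}}\mid\pi_m]=-\bv_{\pi_m}/(M-1)$, so $\E\inp{\bv_{\pi_m}}{\bv_{\pi_{m'}}}=-V/(M-1)$. Using $\sum_mk_m^2\le Kt$, we get
\[
\E\Big\lVert\sum_mk_m\bv_{\pi_m}\Big\rVert^2=\frac{M\sum_mk_m^2-t^2}{M-1}\,V\le\frac{t(N-t)}{M-1}\,V\le\frac{2t(N-t)}M\,V.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{app:proof}

\subsection{Finding the recursion}

\begin{lemma}[One round]\label{lem:round}
In every case,
\begin{equation}\label{eq:rec}
\E\norm{\x^{r+1}-\z}^2\le\norm{\x^r-\z}^2-\frac{13}9\te\Delta+\te\varepsilon,
\qquad\text{where}\quad\varepsilon\coloneqq\frac{3\te\sigma^2}{2MK}+\frac{L\te^2\hat\zeta^2}M.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cE\coloneqq L\eta\sum_{s<N}\norm{\x_s-\x}^2$. For $0\le t\le N$, the update rule and Assumption~\ref{asm:smooth} give
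\[
\norm{\x_t-\x}=\eta\Big\lVert\bS_t+\sum_{s<t}\big(\nabla F_{i_s}(\x_s)-\nabla F_{i_s}(\x)\big)\Big\rVert
\le\eta\norm{\bS_t}+L\eta\sum_{s<N}\norm{\x_s-\x}.
\]
Apply Cauchy--Schwarz with the weights $\frac56,L\eta,\dots,L\eta$, whose sum is $\frac56+L\te\le1$:
\begin{equation}\label{eq:path}
\norm{\x_t-\x}^2\le\tfrac65\eta^2\norm{\bS_t}^2+\cE.
\end{equation}
Summing over $t<N$ and multiplying by $L\eta$ gives $\cE\le\frac65L\eta^3\sum_{t<N}\norm{\bS_t}^2+\frac16\cE$. Hence
\[
\cE\le\tfrac32L\eta^3\sum_{t<N}\norm{\bS_t}^2.
\]

Now expand the distance to $\z$. The noise drops out of the cross term because $\x-\z$ is fixed. Bound the cross term by \eqref{eq:aim}, noting that $\sum_{t<N}\Delta_{i_t}=N\Delta$, and the square by \eqref{eq:path} with $t=N$:
\begin{align*}
\E\norm{\x_N-\z}^2-\norm{\x-\z}^2
&=-2\eta\sum_{t<N}\E\inp{\nabla F_{i_t}(\x_t)}{\x-\z}+\E\norm{\x_N-\x}^2\\
&\le-2\te\Delta+\tfrac65\eta^2\,\E\norm{\bS_N}^2+2\,\E\cE\\
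&\le-2\te\Delta+\frac65\te^2\Big(\norm{\g}^2+\frac{\sigma^2}N\Big)+L\te^3\Big(\norm{\g}^2+\frac{3\sigma^2}{2N}+\frac VM\Big)\\
&\le-2\te\Delta+\frac32\te^2\Big(\norm{\g}^2+\frac{\sigma^2}N\Big)+\frac{L\te^3V}M.
\end{align*}
The third line uses Lemma~\ref{lem:sums} with $\sum_{t<N}t^2\le N^3/3$, $\sum_{t<N}t\le N^2/2$ and $\sum_{t<N}t(N-t)\le N^3/6$. The fourth uses $L\te\le\frac16$.

By \eqref{eq:size}, we have $\frac32\te^2\norm{\g}^2\le\frac12\te\Delta$, and the last term is at most $\frac1{18}\te\Delta+L\te^3\hat\zeta^2/M$. Since $2-\frac12-\frac1{18}=\frac{13}9$, this proves \eqref{eq:rec}.
\end{proof}

We now sum \eqref{eq:rec} over $r=0,\dots,R$. The iterate $\x^{R+1}$ appears only in the analysis.

\subsection{Strongly convex case}

Take full expectations and write $d_r\coloneqq\E\norm{\x^r-\x^\ast}^2$ and $\delta_r\coloneqq\E F(\x^r)-F^\ast$. In both convex cases, \eqref{eq:rec} becomes
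\begin{equation}\label{eq:convex}
d_{r+1}+\tfrac{13}9\te\delta_r\le d_r+\te\varepsilon.
\end{equation}
Let $q\coloneqq1-\mu\te/2$, which lies in $(0,1)$ because $\mu\le L$. Strong convexity gives $\delta_r\ge\frac\mu2d_r$, so
\[
\tfrac49\te\delta_r\le qd_r-d_{r+1}+\te\varepsilon.
\]
Multiply by $w_r=q^{-(r+1)}$ and sum. The distances telescope, and Jensen's inequality gives
\[
\E F(\bar\x^R)-F^\ast\le\frac{9D^2}{4\te W_R}+\frac94\varepsilon.
\]
Since $\mu\te R\ge1$ and $1-e^{-1/2}\ge\frac38$,
\[
\te W_R=\frac2\mu\big(q^{-(R+1)}-1\big)\ge\frac2\mu\big(e^{\mu\te R/2}-1\big)\ge\frac3{4\mu}e^{\mu\te R/2}.
\]
The error is therefore at most $3\mu D^2e^{-\mu\te R/2}+\frac94\varepsilon$, which is the first bound.\qed

\subsection{General convex case}

Sum \eqref{eq:convex}, and use $\frac{13}9\ge1$ and Jensen's inequality. This gives $\E F(\bar\x^R)-F^\ast\le\frac{D^2}{\te(R+1)}+\varepsilon$, which implies the second bound.\qed

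\subsection{Non-convex case}

With $\z=\x^r-\g/L$, completing the square in \eqref{eq:smooth} gives
\[
F(\x^{r+1})-F(\x^r)\le\inp{\g}{\x^{r+1}-\x^r}+\frac L2\norm{\x^{r+1}-\x^r}^2
=\frac L2\Big(\norm{\x^{r+1}-\z}^2-\norm{\x^r-\z}^2\Big).
\]
Apply \eqref{eq:rec} with $\Delta=\norm{\g}^2/(2L)$, use $\frac{13}{36}\ge\frac13$, and take full expectations:
\[
\E F(\x^{r+1})+\frac{\te}3\,\E\norm{\nabla F(\x^r)}^2\le\E F(\x^r)+\frac{L\te\varepsilon}2.
\]
Summing and using $F\ge F^\ast$ gives $\frac1{R+1}\sum_{r=0}^R\E\norm{\nabla F(\x^r)}^2\le\frac{3A}{\te(R+1)}+\frac32L\varepsilon$. This implies the third bound and completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Tuning the learning rate}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In the strongly convex case let $\rho\coloneqq\frac{\sigma^2}{\mu MKR}+\frac{L\zeta_\ast^2}{\mu^2MR^2}$. If $\rho=0$, take $\te=\frac1{6L}$. Otherwise put $\ell\coloneqq\max\{1,\ln(\mu D^2/\rho)\}$ and $\te=\min\{\frac1{6L},\frac{2\ell}{\mu R}\}$. These choices are admissible because $R\ge6L/\mu$. The first term of the bound is at most $3\mu D^2e^{-\mu R/(12L)}+3\rho$, and the others total at most $18\ell^2\rho$ (or vanish if $\rho=0$).

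The other two bounds have the form $\frac a{\te R}+b\te+c\te^2$, valid for $\te\le\gamma$, with $a>0$. Take $\te=\min\{\gamma,(\frac a{bR})^{1/2},(\frac a{cR})^{1/3}\}$, omitting entries with a zero denominator. The bound is then at most
\[
\frac a{\gamma R}+2\Big(\frac{ab}R\Big)^{1/2}+2c^{1/3}\Big(\frac aR\Big)^{2/3}.
\]
Reading $a,b,c,\gamma$ from Theorem~\ref{thm:main} gives the stated rates.
\end{proof}

\section{Related work and limitations}

\paragraph{Origin of the ingredients.}
The convex case of \eqref{eq:aim} is the standard three-point inequality; \citet[Lemma~5]{karimireddy2020} give a strongly convex version. The convex case of \eqref{eq:size} is also standard. The covariance calculation in Lemma~\ref{lem:sums} is the classical one for sampling without replacement. It was used for RR by \citet[Lemma~1]{mishchenko2020} and for blocks of local steps by \citet[Lemma~4]{li2023a}. Bounding the drift by a fraction of itself appears in \citet{nguyen2021} and \citet{li2023a}, among others. The weighted summation and the learning-rate choices follow \citet{stich2019}, \citet{karimireddy2020} and \citet{koloskova2020}.

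What we add is that the explicit non-convex target satisfies the same inequalities \eqref{eq:aim}--\eqref{eq:size} as the minimizer, and that \eqref{eq:path} then suffices for the whole theorem. We are not aware of this reduction in earlier work on \texttt{SSL} or RR.

\paragraph{Limitations.}
As in the original theorem, we require $\eta\le1/(6LMK)$ and that every client takes part in every round. The argument does not reach the learning rates of order $1/L$ that \citet{liu2026} obtains for convex RR. The constants have not been optimized.

\end{document}
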